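# CONSTRAINED NONPARAMETRIC KERNEL REGRESSION: A SHORT PROOF AND A CORRECTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Racine, Parmeter & Du (2009) impose a linear differential inequality of order $d$ on a kernel regression estimate by reweighting the responses. Their main theorem bounds the size of the resulting change and locates it. We give an elementary proof based on projection onto a convex cone, with no strong approximation. As printed, the theorem is false for every $d\ge2$. For $d\le1$ we prove all of its conclusions at the original bandwidth, and for $d\ge2$ we prove them with a larger bandwidth and a smoother kernel. Our bounds hold almost surely and have better exponents. We treat the four families of smoothers named by those authors, in the interior of the design region, excluding a degenerate noiseless case and, for two smoothers, very rough kernels. The theorem's hypothesis for a binding constraint can hold only with one regressor. We also obtain bounds under a multivariate substitute for it, although these do not always reach the printed rates.

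*JEL Classification:* C13 (Estimation), C14 (Semiparametric and nonparametric methods)

*Key words and phrases.* Shape restrictions, Reweighting, Convex cone, Projection, Localization.

## 1. Introduction and Overview

A kernel estimate need not inherit the shape of the function it estimates. Even when the regression function is increasing, noise can make the estimate turn downwards where the slope is small. Reweighting the responses repairs this and keeps the estimate smooth. A user of the method will then want to know how large the repair is, and whether it disturbs regions where nothing was wrong.

Order-restricted estimation goes back to Brunk (1955), and Mukerjee (1988) and Mammen (1991) combined it with kernel smoothing. Hall & Huang (2001) used probability weights to impose monotonicity in one dimension. Racine, Parmeter & Du (2009), henceforth RPD, allowed signed weights, a quadratic criterion and general derivative constraints. Their Theorem 2.2 makes three assertions:

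(i) A constraint that the truth satisfies strictly is eventually inactive.

(ii) A constraint that binds on a hyperplane alters the estimate by at most a stated power of the bandwidth.

(iii) Outside a shrinking neighborhood of that hyperplane, the alteration is multiplication by a single constant $1+\Theta$ close to one.

The proof in RPD builds comparison weights that must sum to one, and separates cases by the parity of the derivative. It then applies the strong approximation of Komlós, Major & Tusnády (1975) on a sequence of shells around the hyperplane. A revised article appeared as Du, Parmeter & Racine (2013). We have not examined the theorem or proof in that version, and our comparisons and counterexamples refer to the 2009 manuscript.

Our proof rests on two observations. First, the shape constraint defines a cone, so the requirement that the weights sum to one merely rescales a projection. The scale factor is $1+\Theta$, and $\Theta$ is *exactly* $n$ times the minimized criterion, so it needs no separate estimate. Second, the projection makes no adjustment beyond the first slab on which the constraint is slack, and averaging finds such a slab near the hyperplane. These observations leave a power of the bandwidth to spare in every rate. Crude moment bounds for the unconstrained smoother are then enough.

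Several ingredients are borrowed. Comparing the optimum with a bump-shaped perturbation and then applying the Cauchy–Schwarz inequality is the strategy of RPD (their Lemma A.2 and display (A21)), who build on Hall & Huang (2001). The geometry of projection onto a cone is classical (Moreau (1962)). Projections are used for constrained smoothing by Mammen, Marron, Turlach & Wand (2001), and cones for testing by Fang & Seo (2019). Cutting along a slab chosen by averaging is the slicing device associated with De Giorgi in the calculus of variations. Our last step is a one-sided interpolation inequality of Landau type. We do not know of an earlier use of the identity for $\Theta$, or of slicing, for this estimator. No lemma of RPD or of Hall & Huang is assumed.

The printed theorem cannot be proved verbatim, because all three parts fail for constraints of order two or more. For those orders we enlarge the bandwidth and require a smoother kernel. Section 2.2 lists this and every other departure from the printed assumptions.

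Section 2 defines the estimator and states the results. Section 3 gives counterexamples, and Section 4 concludes. Appendix A contains the proof, and Appendix B supplies the routine bias and variance bounds that it uses.

## 2. The Constrained Estimator and its Theoretical Properties

### 2.1. The Estimator

Let $Y_i=g(X_i)+\varepsilon_i$, $i=1,\dots,n$, with $X_i\in\mathbb R^r$. Write a linear smoother as
$$Sz(x)=\sum_{i=1}^n a_i(x)z_i,\qquad z\in\mathbb R^n,$$
so that $a_i=A_i/n$ in the notation of RPD. A function is smoothed through its values at the $X_i$. The unconstrained and reweighted estimators are
$$\tilde g=SY,\qquad \hat g(x|p)=\sum_{i=1}^n np_i\,a_i(x)Y_i .$$

Let $L=\sum_{\mathbf s}\alpha_{\mathbf s}\partial^{\mathbf s}$ be a differential operator of order $d\ge0$ with constant coefficients $\alpha_{\mathbf s}\ge0$. RPD write $g^{[\mathbf d]}$ for $Lg$, where $\mathbf d$ is a leading multi-index and $|\mathbf d|=d$. Put $\delta=1$ if $\mathbf d$ has an odd component and $\delta=0$ otherwise. Given a nondegenerate compact box $\mathcal J$, the weights $\hat p$ minimize
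$$D(p)=\sum_i(p_i-1/n)^2\quad\text{subject to}\quad \sum_ip_i=1,\qquad L\hat g(\cdot|p)\ge0\ \text{ on }\mathcal J. \tag{1}$$
As in RPD's theorem, there is one differential inequality and its right side is zero. We abbreviate $\hat g(\cdot|\hat p)$ to $\hat g$.

An *interior hyperplane subset* is a set
$$\mathcal X_0=\{x\in\mathcal J:t(x)=0\},\qquad t(x)=x_k-x_{0k},$$
where $x_{0k}$ is interior to the $k$th side of $\mathcal J$.

### 2.2. Theoretical Properties

**Assumption 2.1.**

(i) The box $\mathcal J$ lies in the interior of a compact set $\mathcal I$. The design is a regular grid on $\mathcal I$ with spacing of order $n^{-1/r}$, or an i.i.d. sample from a density $f$ that is continuous and positive on $\mathcal I$. For a grid, $f$ is a constant. The kernel $K$ is a symmetric, compactly supported density whose first derivatives are Hölder continuous with exponent $\gamma\in(0,1]$.

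(ii) The errors are i.i.d., centered and independent of the design. They have variance $\sigma^2$ and a finite moment of sufficiently high order.

(iii) Near $\mathcal J$, the functions $f,g$ are $C^d$ and $Lf,Lg$ are $C^1$.

(iv) The bandwidths are fixed multiples of $h$. If $d\le1$, then $h\propto n^{-1/(r+4)}$. If $d\ge2$, then $h\propto n^{-1/(r+2d+4)}$ and $K\in C^{d+r}$.

(v) The smoother is local polynomial of any degree (degree zero being Nadaraya–Watson) or, when $r=1$, Gasser–Müller or Priestley–Chao. When $d=1$ we require $\gamma\ge1/2$ in two cases: Priestley–Chao, and Nadaraya–Watson on a grid if $L$ has a term of order zero.

The following is Theorem 2.2 of RPD, with its conclusions unchanged.

**Theorem 2.1.** *Let Assumption 2.1 hold.*

*(i) If $Lg>0$ on $\mathcal J$, then almost surely, for all large $n$, every $\hat p_i$ equals $1/n$. In particular $\hat g=\tilde g$ and $L\hat g=L\tilde g$ on $\mathcal J$.*

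*(ii) Let $Lg$ vanish on an interior hyperplane subset $\mathcal X_0$ and be positive elsewhere on $\mathcal J$. Suppose that $Lg$ is $C^2$ near $\mathcal X_0$, with zero gradient and nonsingular Hessian on $\mathcal X_0$, and that $g^2+\sigma^2>0$ on $\mathcal X_0$. Then*
$$\sup_{\mathcal J}|\hat g-\tilde g|=O_p\big(h^{d-\delta/2+3/4}\big).$$

*(iii) In the setting of (ii), there are $\Theta=O_p(h^{d+r-\delta/2+1/2})$ and nonnegative $Z_1,Z_2=O_p(1)$ such that*
$$\hat g(x)=(1+\Theta)\tilde g(x)\quad\text{if } x\in\mathcal J,\ \operatorname{dist}(x,\mathcal X_0)>Z_1h^{3/8-\delta/4},$$
$$\hat p_i=(1+\Theta)/n\quad\text{if }\operatorname{dist}(X_i,\mathcal X_0)>Z_2h^{3/8-\delta/4}.$$

The assumptions differ from the printed ones in four ways.

1. For $d\ge2$ we change the bandwidth and give the kernel more derivatives. Section 3.1 shows that the printed bandwidth fails even with a smooth kernel.
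2. We take the class of smoothers to be the four families that RPD name, with the proviso on $\gamma$ in (v). Any kernel with a Lipschitz derivative meets the proviso, and Section 3.3 shows that it cannot simply be deleted.
3. We read $\mathcal J\subset\mathcal I$ as interior inclusion, with smoothness on a neighborhood of $\mathcal J$. The kernel integrals in RPD's proof likewise contain no boundary terms.
4. We require $g^2+\sigma^2>0$ on $\mathcal X_0$, which is automatic unless the errors are identically zero. RPD's construction divides by $g$ itself.

The hypothesis of (ii) forces $r=1$. Indeed, the gradient of $Lg$ vanishes throughout $\mathcal X_0$, so the Hessian annihilates every direction tangent to $\mathcal X_0$. Our argument needs curvature only across the hyperplane, and we state its outcome in that generality. Put
$$\nu=(nh^{r+2d})^{-1/2},$$
so that $\nu\asymp h$ if $d=1$ and $\nu\asymp h^2$ otherwise.

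**Theorem 2.2.** *Let Assumption 2.1 hold, and suppose that for some constants $c_0,c_1>0$*
$$c_0t^2\le Lg\le c_1t^2\quad\text{on }\mathcal J. \tag{2}$$
*Suppose also that the coefficient $\alpha$ of $\partial_k^d$ in $L$ is positive, that $f$ is $C^{d+1}$ near $\mathcal J$, that $g$ is $C^{d+2}$ near $\mathcal X_0$, and that $g^2+\sigma^2>0$ on $\mathcal X_0$. If $r\ge2$, let $K\in C^{d+r}$.*

*Fix $\kappa>0$, and allow the number of error moments to depend on $\kappa$. Then almost surely, for all large $n$, problem (1) has a unique solution and the following hold.*

*(a) The quantity $\Theta=nD(\hat p)$ is at most $h^{-\kappa}\nu^{d+5/2}$.*

*(b) With $R_0=(\nu^{d+5/2}h^{1-r-2d})^{1/5}$, we have $\hat p_i=(1+\Theta)/n$ whenever $|t(X_i)|>h^{-\kappa}R_0$, and $\hat g=(1+\Theta)\tilde g$ on $\mathcal J\cap\{|t|>h^{-\kappa}R_0\}$.*

*(c) We have $\sup_{\mathcal J}|\hat g-\tilde g|\le h^{-\kappa-r/2}\nu^{d/2+5/4}$. If $r=d=1$, the bound improves to $h^{41/30-\kappa}$.*

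Table 1 compares the two theorems. Larger exponents are stronger.

TABLE 1. Exponents of $h$ when $r=1$. Subtract $\kappa$ in the last two columns.

| Quantity | Theorem 2.1 | Theorem 2.2, $d=1$ | Theorem 2.2, $d\ne1$ |
|---|---|---|---|
| Uniform distance from $\hat g$ to $\tilde g$ | $d+3/4-\delta/2$ | $41/30$ | $d+2$ |
| $\Theta$ | $d+3/2-\delta/2$ | $7/2$ | $2d+5$ |
| Radius of the affected region | $3/8-\delta/4$ | $3/10$ | $1$ |

## 3. Three Counterexamples

In Sections 3.1 and 3.2 we use a grid on $[-2,2]^r$, the box $\mathcal J=[-1,1]^r$, standard normal errors, and the printed bandwidth $h=n^{-1/(r+4)}$. The smoother is local linear, with a $C^\infty$ kernel supported in the ball of radius $1/2$.

At each $x\in\mathcal J$ the weights $a_i(x)$ sum to one, and $O(nh^r)$ of them are nonzero. For smooth $g$, therefore, $\tilde g(x)$ is normal with bias $O(h^2)$ and variance at least $c/(nh^r)=ch^4$. Its values at points separated by $2h$ or more are independent.

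### 3.1. Constraints of Order Two or More

Let $r=1$ and $L=\partial^d$ with $d\ge2$. Take $g=2+x^d$ for part (i), and $g=2+x^{d+2}$ for parts (ii) and (iii). The printed hypotheses hold. If $F^{(d)}\ge0$, then
$$\nabla F(x):=\sum_{j=0}^d(-1)^{d-j}\binom dj F(x+2jh)\ge0 .$$
However, $\nabla\tilde g(x)$ is normal with mean $O(h^2)$ and variance at least $ch^4$. It is thus below $-h^2$ with probability bounded away from zero. The interval $[1/2,1]$ accommodates on the order of $1/h$ independent differences of this kind. With probability tending to one, at least one is below $-h^2$.

On that event the uniform weights are inadmissible, which contradicts (i). Every admissible estimate differs from $\tilde g$ by at least $2^{-d}h^2$ somewhere, which contradicts (ii), whose exponent is at least $11/4$. Finally, no admissible estimate is a positive multiple of $\tilde g$ on $[1/2,1]$, which contradicts (iii).

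### 3.2. Curvature Across the Hyperplane Only

Replacing the nonsingular Hessian by (2) does not preserve the printed rates in all dimensions. Take $r=5$, $L$ the identity, and $g=x_1^2$. Here $R_0=h^{1/5}$. By Theorem 2.2(b), any $\Theta$ as in Theorem 2.1(iii) must equal $nD(\hat p)$ with probability tending to one.

Choose on the order of $h^{-4}$ points of $\mathcal X_0$, separated by $2h$. With probability tending to one, $\tilde g<-h^2$ at a fixed positive fraction of them, and $\max_iY_i^2\le C\log n$. At each such point $x$, the constraint $\hat g(x)\ge0$ and the Cauchy–Schwarz inequality give
$$h^4\le\frac{C\log n}{nh^5}\sum_{|X_i-x|<h}(n\hat p_i-1)^2 .$$
Summing over these points yields $nD(\hat p)\ge ch^5/\log n$. The printed rate would be $O_p(h^{11/2})$.

### 3.3. A Very Rough Kernel

Use the Priestley–Chao smoother with $X_i=i/n$, $h=n^{-1/5}$, $L=\partial$ and $g=1+x$. For a smooth, symmetric, compactly supported density $K_0$, let
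$$K(z)\propto K_0(z)\Big\{1+\sum_{j\ge1}16^{-9j/8}\cos(2\pi16^jz)\Big\}.$$
Then $K'$ is Hölder continuous with exponent $1/8$. The rapid decay of the Fourier transform $\widehat K_0$ gives $\widehat K(16^j)\asymp16^{-9j/8}$.

On $\mathcal J$, the function $(S1)'$ has period $1/n$ and mean zero. Its first Fourier coefficient has modulus $2\pi n|\widehat K(nh)|$, which is of order $2^{j/2}$ when $n=32^j$. Hence $\min_{\mathcal J}(S1)'\to-\infty$ along this sequence. At a minimizing point, $\tilde g'=g\,(S1)'+O_p(1)$, so part (i) fails.

## 4. Concluding Remarks

Once the adding-up condition is recognized as a rescaling, the behavior of the reweighted estimator follows from one comparison vector and one averaging argument. The identity $\Theta=nD(\hat p)$ also shows that the constant by which distant weights are inflated is $n$ times the statistic that RPD use to test the constraint. We do not claim that our exponents are optimal. For $r\ge2$, the bounds in Theorem 2.2(b) and (c) deteriorate with the dimension and eventually become uninformative, and we leave the sharp multivariate rates open.

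## Appendix A. Proofs

Lemma A.1 removes the adding-up condition. Lemma A.2 records the usual bounds for the unconstrained smoother. Lemma A.3 bounds the distance from the uniform weights to the cone.

We absorb the bandwidth constants into $K$, and rescale $h$ so that $K$ is supported in the ball of radius $1/2$. Fix a small $\eta>0$. Order symbols hold almost surely and uniformly on $\mathcal J$. We write $U\preceq V$ if $U=O(h^{-C\eta}V)$ for a constant $C$ depending only on $d$.

Give $\mathbb R^n$ the inner product $\langle v,v'\rangle=n^{-1}\sum_iv_iv_i'$, so that $\mathbf 1=(1,\dots,1)$ has norm one. Define
$$Tv(x)=\sum_iLa_i(x)\,v_iY_i,\qquad \mathcal C=\{v:Tv\ge0\text{ on }\mathcal J\}.$$
Then $T\mathbf 1=L\tilde g$, and $\mathcal C$ is a closed convex cone. Let $w$ be the point of $\mathcal C$ nearest to $\mathbf 1$, and put
$$u=w-\mathbf 1,\qquad \rho=\|u\|.$$

**Lemma A.1.** *If $\rho<1$, problem (1) has the unique solution $n\hat p=(1+\Theta)w$, where*
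$$\Theta=\frac{\rho^2}{1-\rho^2}=nD(\hat p).$$

*Proof of Lemma A.1.* The nearest point satisfies $\langle\mathbf 1-w,v-w\rangle\le0$ for all $v\in\mathcal C$. Taking $v=0$ and $v=2w$ shows that $\mathbf 1-w$ is orthogonal to $w$. Hence
$$\langle\mathbf 1,w\rangle=\|w\|^2=1-\rho^2,\qquad \langle\mathbf 1,v\rangle\le\langle w,v\rangle\quad(v\in\mathcal C).$$
A vector $v=np$ is admissible in (1) exactly when $v\in\mathcal C$ and $\langle\mathbf 1,v\rangle=1$. In that case $nD(p)=\|v\|^2-1$ and $1\le\langle w,v\rangle\le\|w\|\,\|v\|$. Equality holds throughout precisely for the admissible vector $v=w/(1-\rho^2)$. □

**Lemma A.2.** *Under Assumption 2.1 the following hold.*

*(a) For large $n$, $a_i(x)=La_i(x)=0$ whenever $|x-X_i|\ge h$. Moreover,*
$$\sum_i|a_i|=O(1),\qquad \sum_i\{a_i^2+h^{2d}(La_i)^2\}=O\Big(\frac{\log n}{nh^r}\Big).$$

*(b) Given the design, let $\xi_1,\dots,\xi_n$ be independent and centered, with uniformly bounded moments of sufficiently high order. They may depend on $n$. Then $\max_i|\xi_i|=O(h^{-\eta})$ and $LS\xi=O(h^{-\eta}\nu)$.*

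*(c) We have $LSg-Lg=o(1)$ and, uniformly over smooth functions $\phi$,*
$$|LS\phi-L\phi|\le o(1)\|\phi\|_{C^d}+O(h)\|\phi\|_{C^{d+1}}.$$

*(d) Under the hypotheses of Theorem 2.2, $|LSg-Lg|\le o(1)\,t^2+O(\nu\log n)$.*

The proof is in Appendix B. By (b), $|Y_i|\preceq1$ uniformly over design points within distance $h$ of $\mathcal J$.

Put $b=h^{-\eta}\nu^{1/2}$, so that $b\to0$ and $h=o(b)$. Under the hypotheses of Theorem 2.2, parts (b) and (d) give
$$T\mathbf 1=Lg+o(t^2+b^2). \tag{A1}$$
In particular, by (2), for large $n$,
$$T\mathbf 1\ge c_0t^2/2\quad\text{on }\mathcal J\cap\{|t|\ge b\}. \tag{A2}$$

**Lemma A.3.** *Under the hypotheses of Theorem 2.2, $\rho^2\preceq\nu^{d+5/2}$.*

*Proof of Lemma A.3.* Choose $\chi\in C_c^\infty(\mathbb R)$ with $\chi^{(d)}>0$ on $[-1,1]$ and $|\alpha\chi^{(d)}|\le c_0/2$ everywhere. A small multiple of a smoothly truncated $z^d$ will do. Then, for some $c>0$,
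$$c_0z^2+\alpha\chi^{(d)}(z)\ge c(1+z^2)\qquad(z\in\mathbb R). \tag{A3}$$
Let $\phi=b^{d+2}\chi(t/b)$. For $X_i$ in the support of $\phi$ and within distance $h$ of $\mathcal J$, set
$$v_i=\frac{\phi(X_i)Y_i}{g(X_i)^2+\sigma^2},\qquad \xi_i=\chi\big(t(X_i)/b\big)\Big\{\frac{Y_i^2}{g(X_i)^2+\sigma^2}-1\Big\}.$$
For all other $i$, set $v_i=\xi_i=0$. The denominators are bounded away from zero for large $n$, and the $\xi_i$ satisfy the conditions of Lemma A.2(b). Since $\|\phi\|_{C^d}=O(b^2)$ and $\|\phi\|_{C^{d+1}}=O(b)$, Lemma A.2(b) and (c) give
$$Tv=LS\phi+b^{d+2}LS\xi=\alpha b^2\chi^{(d)}(t/b)+o(b^2).$$
Adding (A1), and using (2) and (A3), we obtain $T(\mathbf 1+v)\ge(c-o(1))(t^2+b^2)$. Thus $\mathbf 1+v\in\mathcal C$ for large $n$, and $\rho\le\|v\|$.

Only $O(nb)$ of the $v_i$ are nonzero, by counting for a grid and by Hoeffding's inequality and the Borel–Cantelli lemma for a random design. Also $\max_i|v_i|\preceq b^{d+2}$. Therefore $\|v\|^2\preceq b^{2d+5}\preceq\nu^{d+5/2}$. □

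*Proof of Theorem 2.2.* It suffices to prove the bounds up to factors $O(h^{-C\eta})$ and then take $\eta$ small relative to $\kappa$.

**(a)** This follows from Lemmas A.1 and A.3. They also give
$$n\hat p_i=(1+\Theta)(1+u_i),\qquad \hat g=(1+\Theta)(\tilde g+\Delta),\qquad \Delta:=\sum_ia_iu_iY_i. \tag{A4}$$

**(b)** For $y\in\mathbb R$, let
$$B_y=\{x\in\mathcal J:|t(x)-y|\le h\},\qquad \mathcal E(y)=\frac1n\sum_{|t(X_i)-y|<2h}u_i^2 .$$
By Lemma A.2(a) and the Cauchy–Schwarz inequality, uniformly in $y$,
$$|\Delta|+h^d|Tu|\preceq h^{-r/2}\mathcal E(y)^{1/2}\quad\text{on }B_y. \tag{A5}$$
Since $\int\mathcal E(y)\,dy=4h\rho^2$, every interval of length $\ell$ contains a $y$ with $\mathcal E(y)\le4h\rho^2/\ell$. For that $y$,
$$|\Delta|+h^d|Tu|\preceq h^{(1-r)/2}\rho\,\ell^{-1/2}\quad\text{on }B_y. \tag{A6}$$

Put $R=h^{-M\eta}R_0$, where $M\ge2$ is a constant to be chosen. As $\nu\ge ch^2$, we have $R_0\ge c'\nu^{1/2}$, so $R\ge b\ge h$ for large $n$. Apply (A6) to the interval $[2R,3R]$. On the resulting slab $B_y$, Lemma A.3 gives
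$$|Tu|\preceq(R_0^5/R)^{1/2}\le R_0^2,$$
where the exponent hidden in $\preceq$ does not depend on $M$. Fix $M$ large enough that this implies $|Tu|=o(R^2)$. By (A2), $T\mathbf 1\ge c_0R^2/2$ on $B_y$. Hence $Tw>0$ on $B_y$ for large $n$.

Let $u^+$ agree with $u$ at indices with $t(X_i)>y$ and be zero elsewhere. We claim that $w-\theta u^+\in\mathcal C$ for small $\theta>0$. There are three regions of $\mathcal J$ to check, any of which may be empty.

- Where $t<y-h$, we have $Tu^+=0$, so $T(w-\theta u^+)=Tw\ge0$.
- Where $t>y+h$, we have $Tu^+=Tu$, so $T(w-\theta u^+)=(1-\theta)Tw+\theta T\mathbf 1\ge0$ by (A2).
- On the compact set $B_y$, the strict inequality $Tw>0$ survives a small perturbation.

If $u^+\ne0$, this point of $\mathcal C$ is closer to $\mathbf 1$ than $w$ is. Therefore $u^+=0$. The same argument applies on the other side of the hyperplane. We conclude that $u_i=0$ when $|t(X_i)|>3R$, and hence that $\Delta=0$ where $|t|>4R$. Now (b) follows from (A4).

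**(c)** By (A4), $\hat g-\tilde g=\Theta\tilde g+(1+\Theta)\Delta$. The first term is $\preceq\nu^{d+5/2}$, which is smaller than both claimed bounds. For the second, (A5) and $\mathcal E\le\rho^2$ give $|\Delta|\preceq h^{-r/2}\rho$. With Lemma A.3, this proves the general bound.

Now let $r=d=1$, so that $\rho\preceq h^{7/4}$ and $R_0\asymp h^{3/10}$. Where $|t|\le4R$, (A1) and (2) give
$$\alpha\Delta'+\alpha_0\Delta=Tw-T\mathbf 1\ge-CR^2 .$$
Elsewhere $\Delta$ vanishes. Since $|\Delta|\preceq h^{5/4}$, we have $\alpha_0\Delta=o(R^2)$. Thus $\Delta'\ge-CR^2$ on all of $\mathcal J$, with a new constant $C$.

Take $\ell=h^{23/30}$ and a point $x$ with $|t(x)|\le4R$. For large $n$, $[x-\ell,x+\ell]\subset\mathcal J$. By (A6), there are $x_-\in[x-\ell,x]$ and $x_+\in[x,x+\ell]$ with $|\Delta(x_\pm)|\preceq\rho\ell^{-1/2}$. The lower bound on $\Delta'$ gives
$$\Delta(x_-)-CR^2\ell\le\Delta(x)\le\Delta(x_+)+CR^2\ell .$$
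Consequently $|\Delta|\preceq h^{7/4}\ell^{-1/2}+h^{3/5}\ell=2h^{41/30}$. □

*Proof of Theorem 2.1.*

**(i)** By Lemma A.2(b) and (c), $L\tilde g\to Lg$ uniformly on $\mathcal J$, almost surely. The uniform weights are therefore eventually admissible, and they are the only zero of $D$.

**(ii) and (iii)** As shown in Section 2.2, the hypotheses force $r=1$, and then $\alpha>0$. Taylor's theorem and compactness give (2). Solving for the highest derivative in $Lf$ and $Lg$ shows that $f$ is $C^{d+1}$ near $\mathcal J$ and that $g$ is $C^{d+2}$ near $\mathcal X_0$. So Theorem 2.2 applies. With $\kappa=1/10$, each of its exponents in Table 1 exceeds the one required. Both parts follow, with $\Theta=nD(\hat p)$ and $Z_1=Z_2=1$. □

## Appendix B. Bias and Variance of the Unconstrained Smoother

This appendix proves Lemma A.2. The calculations are of a standard kind (compare Masry (1996)) and do not involve the optimization problem. Put $N=nh^r$ and
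$$\beta_n=\max_P\sup_{\mathcal J}|LSP-LP|,$$
where $P$ ranges over monomials of degree at most $d+1$. For each smoother we first bound $\beta_n$ and check that, for $|\mathbf s|\le d$ and large $n$,
$$\sum_i|\partial^{\mathbf s}a_i|\le Ch^{-|\mathbf s|},\qquad |\partial^{\mathbf s}a_i|\le Ch^{-|\mathbf s|}\frac{\log n}{N},\qquad |La_i(x)-La_i(x')|\le n^C|x-x'|^\gamma. \tag{B1}$$
The support property in Lemma A.2(a) will be evident from the formulas for $a_i$.

**Local polynomials of degree $q$.** Write $z_i=(X_i-x)/h$ and
$$Q_F(x)=N^{-1}\sum_iF(z_i),\qquad \bar Q_F(x)=\int F(z)f(x+hz)\,dz .$$
For a grid, $1/f$ is $n$ times the volume of a cell. Let $F$ be a derivative of order at most $d$ of a monomial times $K$. Then $Q_F-\bar Q_F=O(\tau)$, with $\tau$ as follows.

- For a random design, $\tau=(\log n/N)^{1/2}$. The summands are bounded and have total variance $O(N)$. Apply Bernstein's inequality on a net of polynomially many points, then Hölder continuity and the Borel–Cantelli lemma.
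- For a grid, $\tau=N^{-\gamma/r}$, the error of a Riemann sum. If $K\in C^{d+r}$, the Euler–Maclaurin formula in each coordinate improves this to $\tau=N^{-1}$.

Let $U(z)$ list the monomials of degree at most $q$, beginning with $1$. Then
$$a_i(x)=N^{-1}U(0)^\top Q_{UU^\top K}(x)^{-1}U(z_i)K(z_i).$$
The matrix $\bar Q_{UU^\top K}$ is uniformly positive definite. Also $h^{|\mathbf s|}\partial^{\mathbf s}Q_F=(-1)^{|\mathbf s|}Q_{\partial^{\mathbf s}F}$, and likewise for $\bar Q$. Differentiating the formula for $a_i$ now gives (B1).

For a polynomial $P$,
$$SP-P=\sum_{|\mathbf j|\ge1}\frac{h^{|\mathbf j|}}{\mathbf j!}\,\mu_{\mathbf j}\,\partial^{\mathbf j}P,\qquad \mu_{\mathbf j}=\sum_ia_iz_i^{\mathbf j}=U(0)^\top Q_{UU^\top K}^{-1}Q_{z^{\mathbf j}UK}.$$
Replacing $Q$ by $\bar Q$ changes $\mu_{\mathbf j}$ by $O(h^{-d}\tau)$ in $C^d$. The resulting function $\bar\mu_{\mathbf j}$ is bounded in $C^d$ because $f\in C^d$. If $q\ge1$, the terms with $|\mathbf j|=1$ vanish. Hence
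$$\beta_n=O(h^2+h^{2-d}\tau)\quad(q\ge1),\qquad \beta_n=O(h+h^{1-d}\tau)\quad(q=0). \tag{B2}$$
If $q=0$ and $f\in C^{d+1}$, the symmetry of $K$ gives $\|\bar\mu_{\mathbf j}\|_{C^d}=O(h)$ for $|\mathbf j|=1$. The term $h$ in (B2) then improves to $h^2$.

If the design is random or $K\in C^{d+r}$, then $h^{-d}\tau=O(\nu\sqrt{\log n})$. In the remaining cases $d\le1$ and $\tau\to0$. So $\beta_n\to0$ always.

Under the hypotheses of Theorem 2.2, the only remaining case is a grid with $r=d=1$, where $\nu\asymp h$ and $\tau\asymp h^{4\gamma}$. By (B2) and Assumption 2.1(v), those hypotheses therefore give
$$\beta_n=O(\nu\log n), \tag{B3}$$
except possibly for Nadaraya–Watson on a grid with $r=1$ and $L=\alpha\partial$. That case is treated at the end.

**Gasser–Müller and Priestley–Chao.** Here $r=1$. With $K_h=h^{-1}K(\cdot/h)$, the weights are, respectively,
$$a_i(x)=\int_{I_i}K_h(x-z)\,dz,\qquad a_i(x)=|I_i|K_h(x-X_i).$$
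The $I_i\ni X_i$ are consecutive intervals, each extending no further than the neighboring design points. Near $\mathcal J$ their lengths are eventually at most $\omega=C\log n/n$. For a random design this follows from a union bound over empty intervals and the Borel–Cantelli lemma. The bounds (B1) follow directly.

In $C^d$ we have $K_h*P-P=O(h^2)$. Comparing integrands on each $I_i$ shows that $SP-K_h*P$ is $O(h^{-d}\omega)$ in $C^d$ for Gasser–Müller. For Priestley–Chao it is $O(h^{-d}(\omega/h)^{1/2})$, since the derivatives of $K$ up to order $d$ are Hölder continuous with exponent $1/2$. Thus both smoothers satisfy (B3), and in particular $\beta_n\to0$.

*Proof of Lemma A.2.*

**(a)** This follows from the first two bounds in (B1) and their product.

**(b)** For independent centered variables and $m\ge2$, the inequality of Marcinkiewicz & Zygmund (1937), combined with Minkowski's, gives
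$$E\Big|\sum_ic_i\xi_i\Big|^m\le C_m\Big(\sum_ic_i^2\Big)^{m/2}\max_iE|\xi_i|^m .$$
Condition on a design satisfying (B1), so that $\sum_i(La_i)^2\le C\nu^2\log n$. Markov's inequality yields
$$P\{|LS\xi(x)|>h^{-\eta}\nu\}\le C(h^\eta\sqrt{\log n})^m,\qquad P\{\max_i|\xi_i|>h^{-\eta}\}\le Cnh^{\eta m}.$$
When $\max_i|\xi_i|\le h^{-\eta}$, the last bound in (B1) reduces the supremum over $\mathcal J$, with error at most $\nu$, to a maximum over $n^{C'}$ points. The constant $C'$ does not depend on $m$. For large $m$ the union bound is summable in $n$, and the Borel–Cantelli lemma applies.

**(c)** Let $P_x$ be the Taylor polynomial of $\phi$ at $x$, of degree $d$ or $d+1$, and let $|P_x|$ be the largest absolute value of its Taylor coefficients. Since $LP_x(x)=L\phi(x)$, (B1) gives
$$|LS\phi(x)-L\phi(x)|\le C\beta_n|P_x|+Ch^{-d}\sup_{|z-x|\le h}|\phi(z)-P_x(z)|. \tag{B4}$$
Taking degree $d$ proves both assertions. For $\phi=g$ we use the uniform continuity of the derivatives of order $d$.

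**(d)** Outside a fixed neighborhood of $\mathcal X_0$, $t^2$ is bounded below and (c) suffices. Inside it, apply (B4) to $g$ with degree $d+1$. By (B3), the error is $O(\beta_n+h^2)=O(\nu\log n)$.

It remains to treat Nadaraya–Watson on a grid with $L=\alpha\partial$. This smoother reproduces constants exactly, so the constant term of $P_x$ contributes nothing to (B4). Taking degree one gives the bound $C\beta_n|g'|+Ch$. Since $|g'|\le Ct^2$ by (2), this is $o(1)\,t^2+O(\nu)$. □
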